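# Exact adaptive composition for a relaxed threat model: When sub-optimal adversaries gain nothing from adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference is harder when the adversary does not know the target record. Exact error rates for this relaxed threat model are known for a single query and its repetition. Model training, however, is adaptive, and every output teaches the adversary about the record. We determine the exact worst-case trade-off function for fully adaptive composition of Gaussian mechanisms. Errors are averaged over the record, and we assume that its effect on each query is, across the population, at least as spread out as a uniform direction in $\mathbb R^d$. For every $d$, every privacy budget and every Type-I error rate, no strategy beats repeating one spherical query. The theorem extends to a scale of partial knowledge which connects the relaxed threat model to Gaussian differential privacy. We also show where the phenomenon ends. For uniformly distributed shift directions and isotropic noise with a continuous, positive, strictly decreasing profile, repetition is always optimal if and only if $d=1$, or the noise is Gaussian and there is no subsampling.

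## 1 Introduction

Differential Privacy (DP) limits the success of Membership Inference (MI) by an adversary who knows both the training database and the candidate record. Kaissis et al. [1, 2] studied a Relaxed Threat Model (RTM) in which the candidate record is withheld. Against a $d$-dimensional Gaussian Mechanism (GM), their adversary must detect a shift in an unknown direction. The resulting error rates are those of a chi-squared test, and they can be far higher than DP suggests.

The composition result of [1] averages repeated observations of one shift direction. Gradient descent does not have this form: each query depends on the previous outputs, and the direction changes from step to step. Adaptive composition is named as an open problem in [1].

The difficulty is that ignorance does not persist. The usual proof of a composition theorem conditions on the past and applies the single-round guarantee again. In the RTM, conditioning on the past creates the very knowledge which that guarantee excludes. The adversary can then design the next query so that all records which are currently plausible push the output the same way.

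We show that, against the GM, this freedom is worth exactly nothing. In dimension at least two, it is worth something against every other mechanism in a broad isotropic class.

**Contributions** We formalise the RTM as an interactive game with a random target record and prove the following results.

1. If every query is *$d$-spread* over the population (Definition 1), the chi-squared trade-off function of [1] holds without loss under fully adaptive composition of GMs. More generally, we obtain the exact worst-case curve at every *knowledge level* (Definition 2 and Theorem 1).
2. If only a balanced sign is unknown in each round, repetition is optimal for every fixed sequence of sign-symmetric mechanisms. This includes the Laplace Mechanism (LM) and the Poisson-Subsampled Gaussian Mechanism (SGM) (Theorem 2).
3. For isotropic noise with a continuous, positive, strictly decreasing profile, these are the only cases. In all others, adaptivity helps within three rounds (Theorem 3).
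4. For spread queries, we derive the sharp high-dimensional value of arbitrary side information. We also obtain a guarantee for full-batch training of generalised linear models with uniformly distributed feature directions (Section 5).

## 2 Background

**Related work** Our starting point is [1, 2], from which we take the threat model and the chi-squared curve. For adversaries who know the record, exact composition theorems are due to Kairouz, Oh and Viswanath [3] and to Dong, Roth and Su [4]. Fully adaptive Gaussian versions appear in [5, 6]. The MI bounds of [7, 8] also give the candidate record to the adversary.

Definitions which restrict background knowledge can fail badly under composition [9, 10]. Bai et al. [11] show that linear composition of Pufferfish privacy requires DP-like constraints. Our results are consistent with this, since we constrain the shifts themselves and not only the per-round error rates.

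Detection of a fixed unknown Gaussian shift is usually analysed by the second-moment method [12, 13], which does not identify the full trade-off function. Convex-order comparisons of random mixtures appear in the study of directed polymers [14], where the paths do not react to the noise.

Our proofs borrow four ideas. Theorem 1 follows the Bellman function method for martingale inequalities [15], with a function constructed here. Lemma 2 uses a form of the classical convexity criterion for quasi-arithmetic means [16, §3.16]. Theorem 2 uses the Lagrange multiplier argument for unbiased tests [17, Ch. 4]. Theorem 3 uses two-point rearrangement on the sphere [18].

**Differential privacy** The trade-off function $T(P_0,P_1)(\alpha)$ is the least Type-II error of a test of $P_0$ against $P_1$ with Type-I error at most $\alpha$. We write $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$, and $\otimes$ denotes the trade-off function of a product of experiments [4]. Against an adversary who knows the record, GMs with sensitivity-to-noise ratios $\mu_t$ compose to $G_{\sqrt\kappa}$, where $\kappa=\sum_t\mu_t^2$.

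We write $M\le_{\rm cx}M'$ if $\mathbb E\phi(M)\le\mathbb E\phi(M')$ for all convex $\phi$. When the means agree, it suffices to check the functions $(c-\cdot)_+$, or the functions $(\cdot-c)_+$. We use the following standard form of Blackwell's theorem [19, 4].

**Lemma 1.** *Let $P_1\ll P_0$ and $P_1'\ll P_0'$. Let $M$ and $M'$ be the likelihood ratios, distributed under $P_0$ and $P_0'$. Then $T(P_0,P_1)\ge T(P_0',P_1')$ if and only if $M\le_{\rm cx}M'$. In that case, also $T(P_1,P_0)\ge T(P_1',P_0')$.*

Each bound below therefore also holds for the inverse and symmetrised curves used in [1].

## 3 Hypothesis testing in the adaptive RTM

Let $(\mathcal X,\pi)$ be the population of records. The adversary's belief about the target $x^*$ is $\rho\,d\pi$, where $\rho$ is a probability density. The case $\rho\equiv1$ means that only the population is known.

The adversary knows the remaining database $D$. They can therefore subtract $q_t(D)$ from the answer to a query $q_t$ and divide by the noise scale $\sigma_t$. We write the remaining shift as
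$$\frac{q_t(D\cup\{x\})-q_t(D)}{\sigma_t}=\mu_t\,g_t(x),\qquad \|g_t(x)\|\le1 .$$

**Adaptive RTM security game**

Step 1: The curator draws $x^*\sim\rho\,d\pi$ and an independent secret bit $b$.

Step 2: In round $t=1,\dots,N$, the adversary chooses $\mu_t\ge0$, a dimension $n_t$ and a map $g_t:\mathcal X\to\mathbb R^{n_t}$. These may depend measurably on all earlier outputs and on the adversary's own coins.

Step 3: The curator releases $\theta_t=b\,\mu_tg_t(x^*)+Z_t$ with fresh noise $Z_t$. For the GM, $Z_t\sim\mathcal N(0,\mathbf I)$. With sampling rate $p$, the shift is multiplied by a fresh hidden $\mathrm{Ber}(p)$ variable.

Step 4: After the last round, the adversary tests $b=0$ against $b=1$.

Let $P_b$ be the law of the transcript. The Type-II error is thus averaged over $x^*$. Mixtures preserve the convex order, so we may always condition on the adversary's coins.

**Adaptive RTM: Formal analysis** Some restriction on the queries is necessary. If $g_t$ is constant, its value is known without knowing $x^*$, and the DP curve is attained. Throughout, $d\ge1$ is an integer, $u$ is uniform on the unit sphere of $\mathbb R^d$, and $U=u_1$.

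**Definition 1.** *A map $g:\mathcal X\to\mathbb R^n$ is $d$-spread if $\|g\|\le1$ and, for every unit vector $v$ and integer $m\ge1$,*
$$\int(1+\langle v,g\rangle)^m\,d\pi\le\mathbb E(1+U)^m .$$

Taking $m=1$ and $\pm v$ shows that $\int g\,d\pi=0$. Given $\|g\|\le1$, it suffices that $\langle v,g\rangle\le_{\rm cx}U$ for all unit $v$. Any map with a rotation-invariant law on the unit ball of a subspace of dimension at least $d$ is $d$-spread. A map into the unit ball is $1$-spread exactly when it is centred. We allow non-zero means in Corollary 2.

The condition concerns one query at a time and refers to the population $\pi$. It does not constrain the adversary's posterior or the relation between different queries.

Let $\Omega$ be the entire function with $\Omega(r^2)=\mathbb Ee^{rU}$. For $\eta\ge0$, the von Mises–Fisher density on the sphere is
$$V_\eta=e^{\eta U}/\Omega(\eta^2).$$

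**Definition 2.** *The adversary has knowledge level at most $\eta$ if $\rho$, viewed as a random variable under $\pi$, satisfies $\rho\le_{\rm cx}V_\eta$.*

Level $0$ means $\rho\equiv1$. An adversary who has seen a Gaussian-noised copy of a uniform point on the sphere has a posterior of the form $V_\eta$, up to rotation. Arbitrary side information is treated in Corollary 1.

## 4 Mechanism-specific analysis

**Gaussian Mechanism** Consider the *reference strategy*. The population is the uniform sphere in $\mathbb R^d$, the belief is $V_\eta$, and the query $g_t(x)=x$ is repeated with fixed $\mu_t$ satisfying $\sum_t\mu_t^2=\kappa>0$. The statistic $W=\sum_t\mu_t\theta_t=b\kappa x^*+\sqrt\kappa Z$ is sufficient, where $Z\sim\mathcal N(0,\mathbf I)$. The likelihood ratio is
$$M^*=e^{-\kappa/2}\,\frac{\Omega(\|\eta e_1+W\|^2)}{\Omega(\eta^2)}.\tag{1}$$
Let $j_{d,\kappa,\eta}$ be the corresponding trade-off function. The optimal test thresholds $\|\eta e_1+W\|^2/\kappa$. This statistic has law $\chi_d^2(\eta^2/\kappa)$ when $b=0$, and conditional law $\chi^2_d(\|\eta e_1+\kappa x^*\|^2/\kappa)$ when $b=1$, where the argument is the noncentrality. In particular,
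$$j_{d,\kappa,0}=T\big(\chi_d^2(0),\chi_d^2(\kappa)\big),\qquad \lim_{\eta\to\infty}j_{d,\kappa,\eta}=G_{\sqrt\kappa}.$$
The first curve is the non-adaptive curve of [1]. The second is the Gaussian DP curve.

**Theorem 1** (Exact adaptive composition). *Suppose that the adversary has knowledge level at most $\eta$. Suppose also that, on every transcript, each $g_t$ is $d$-spread and $\sum_t\mu_t^2\le\kappa$. Then the adaptively composed GM without subsampling satisfies*
$$T(P_0,P_1)(\alpha)\ge j_{d,\kappa,\eta}(\alpha)\qquad\text{for all }\alpha\in[0,1].$$
*The reference strategy attains equality at every $\alpha$.*

There is no error term, and the bound does not depend on the number of rounds or on the ambient dimensions $n_t$. The noise scales may themselves be chosen adaptively.

Under a general strategy, the posterior belongs to no fixed finite-dimensional family, so a direct induction over knowledge levels is unavailable. We instead construct an explicit potential of the whole unnormalised posterior. It is a supermartingale under every admissible strategy, and it is tight for the reference strategy. The supermartingale property reduces to the convexity of a function of two variables, which follows from the reality of the zeros of Bessel functions.

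**Laplace and Poisson-Subsampled Gaussian Mechanisms** The case emphasised in [1] is $d=1$, where the adversary lacks only the sign of the shift. Here the noise distribution turns out to be immaterial.

A *sign-symmetric mechanism* is a triple $(Q_0,Q_+,Q_-)$ of mutually absolutely continuous laws, together with a measurable involution which preserves $Q_0$ and exchanges $Q_+$ and $Q_-$. Examples are the LM, GM and SGM with shifts $0,\pm\mu$, the discrete Gaussian with integer shifts, and randomised response with a uniform null.

**Theorem 2.** *Fix sign-symmetric mechanisms $(Q^t_0,Q^t_+,Q^t_-)$ for $t=1,\dots,N$, and let $\rho\equiv1$. In round $t$, the adversary adaptively chooses $g_t:\mathcal X\to\{\pm1\}$ with $\int g_t\,d\pi=0$. They receive a draw from $Q_0^t$ if $b=0$, and from $Q^t_{g_t(x^*)}$ if $b=1$. Then*
$$T(P_0,P_1)\ge T\Big(\bigotimes_tQ_0^t,\ \tfrac12\bigotimes_tQ^t_++\tfrac12\bigotimes_tQ^t_-\Big),\tag{2}$$
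*with equality when one query is repeated.*

**General isotropic mechanisms** Fix $\mu>0$, a sampling rate $p\in(0,1]$ and a noise density $f(\|z\|^2)$ on $\mathbb R^d$. Consider games with $\rho\equiv1$ and $\mu_t=\mu$, in which every $g_t$ is uniform on the unit sphere of $\mathbb R^d$ under $\pi$. We say that *adaptivity is free* if, for every $N$, population and strategy, the trade-off function lies on or above that of one query repeated $N$ times.

**Theorem 3** (Classification). *Let $f$ be continuous, positive and strictly decreasing on $[0,\infty)$. Adaptivity is free if and only if $d=1$, or $p=1$ and the noise is Gaussian. In every other case it fails already for $N=3$.*

In particular, the exact analogue of Theorem 1 is false for the SGM when $d\ge2$ and $p<1$.

## 5 Consequences for ML model training

**Arbitrary side information** Suppose that the adversary has learned that $x^*$ lies in some set of population mass at least $e^{-k}$. Then $\rho\le e^k$, whatever the shape of the set.

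**Corollary 1.** *Consider the GM with $d$-spread queries, $\sum_t\mu_t^2\le\kappa$ and $\rho\le e^k$, where $k>0$.*

*(a) For every $\eta$ with $w:=\mathbb E[V_\eta\mathbf 1\{V_\eta>e^k\}]>0$, the power at level $\alpha$ is at most $(1-j_{d,\kappa,\eta}(\alpha))/w$.*

*(b) Let $d\to\infty$ with $\kappa/\sqrt d$ and $k/\sqrt d$ fixed and positive. For each $\alpha\in(0,1)$, the infimum of $T(P_0,P_1)(\alpha)$ over all populations and all such beliefs and strategies tends to $G_\nu(\alpha)$, where*
$$\nu^2=\frac{\kappa(\kappa+4k)}{2d}.$$

A budget of order $\sqrt d$ thus remains compatible with non-trivial protection against an adversary who holds of order $\sqrt d$ nats about the target. The DP curve is trivial in this limit.

**Gradient descent** Population gradients are generally not centred. Their mean is known to the adversary and can be accounted for separately.

**Corollary 2.** *(a) In Theorem 1, replace the shift by $m_t+\mu_tg_t(x^*)$, where the vectors $m_t$ are chosen adaptively and $\sum_t\|m_t\|^2\le\nu^2$. Then, for every $\beta\in(0,1)$,*
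$$T(P_0,P_1)\ge G_{\nu/\sqrt\beta}\otimes j_{d,\kappa/(1-\beta),\eta}.$$

*(b) Train a generalised linear model for $N$ full-batch steps. Clip each per-record gradient to norm $\Delta$, add $\mathcal N(0,\sigma^2\mathbf I)$ to the sum, and release all iterates. Suppose that the direction of the feature vector is uniform in $\mathbb R^d$ under $\pi$. For any loss and label distribution, and knowledge level at most $\eta$,*
$$T(P_0,P_1)\ge G_{\sqrt{2\kappa/d}}\otimes j_{d,8\kappa,\eta},\qquad\kappa=N\Delta^2/\sigma^2 .$$

The constants in Corollary 2 are not claimed to be optimal.

**Privacy accounting** The deep learning experiments of [1] use products of per-round test statistic distributions. Such a product describes a direction which is redrawn in every round, and it is not a valid bound for a persistent record. For $N$ Gaussian rounds with $\mu^2=\kappa/N$, the product experiment has chi-squared divergence $\Omega(\kappa^2/N^2)^N-1\to0$. The repeated query has the curve $j_{d,\kappa,0}$ for every $N$.

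In the sign-only setting, (2) is the exact replacement, and it limits the possible gain over DP. Let $L_\pm$ be the likelihood ratios of $\bigotimes_tQ^t_\pm$ with respect to $\bigotimes_tQ_0^t$. Under the latter law, define
$$\delta_{\rm DP}(\varepsilon)=\mathbb E(L_+-e^\varepsilon)_+,\qquad\delta_{\rm RTM}(\varepsilon)=\mathbb E\big(\tfrac12L_++\tfrac12L_--e^\varepsilon\big)_+ .$$
The function $(\cdot-e^\varepsilon)_+$ is superadditive and convex on $[0,\infty)$, and $L_+$ and $L_-$ have the same law. Hence
$$\delta_{\rm DP}(\varepsilon+\log2)\le\delta_{\rm RTM}(\varepsilon)\le\delta_{\rm DP}(\varepsilon).$$
In the worst case, hiding the signs saves at most $\log 2$ in $\varepsilon$ over the whole training run.

## 6 Conclusion

For spread queries, Gaussian mechanisms admit an exact, fully adaptive composition theorem at every knowledge level. When only a sign is hidden, repetition remains optimal for all sign-symmetric mechanisms. Within the isotropic class of Theorem 3, there are no further cases.

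Our results have limitations. They concern MI errors averaged over the adversary's belief, so they do not replace a DP guarantee for an atypical, fully known record. The spread condition must hold at every model which training can reach, and we have not verified it for deep networks. Finally, Theorem 3 shows that repetition is sub-optimal for the SGM when $d\ge2$, but it does not identify the optimal strategy.

## 7 Supplementary Material

### 7.1 Additional results

**Bessel functions** The series $\Omega(z)=\Omega_d(z)=\sum_{m\ge0}z^m/(4^m\,m!\,(d/2)_m)$ gives
$$\Omega_d'=\frac{\Omega_{d+2}}{2d},\qquad 4z\Omega''+2d\,\Omega'=\Omega.\tag{3}$$
Bessel functions of order greater than $-1$ have only real zeros, and
$$\Omega_d(z)=\prod_{i\ge1}\Big(1+\frac z{\zeta_{d,i}}\Big),\tag{4}$$
where $0<\zeta_{d,1}<\zeta_{d,2}<\cdots$ are the squared positive zeros of $J_{d/2-1}$ [20, §§15.25, 15.41]. We also use the product formula
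$$\mathbb E\,\Omega(r_1^2+r_2^2+2r_1r_2U)=\Omega(r_1^2)\,\Omega(r_2^2).\tag{5}$$
Both sides equal $\mathbb Ee^{\langle u',r_1e_1+r_2u\rangle}$, where $u'$ is an independent copy of $u$.

Put $z_0=-\zeta_{d+2,1}$ and $w_0=\max(z_0,-\zeta_{d,1})<0$. By (3) and (4), $\Omega'$ and $\Omega''$ are positive on $(z_0,\infty)$. Moreover, $\Omega'(z_0)=0$ and $\Omega(z_0)=4z_0\Omega''(z_0)\le0$. Define
$$\omega(z)=\Omega(\max(z,z_0)).$$
This function is non-decreasing and $C^1$, with a locally Lipschitz derivative.

**Lemma 2.** *For $c>1$, the function*
$$\chi(z,w)=\frac{\omega(z)-c\,\Omega(w)}{\Omega'(w)}$$
*is jointly convex on $\mathbb R\times(w_0,\infty)$. It tends to $-\infty$ as $w\to\infty$, uniformly for bounded $z-w$.*

*Proof.* By (4) and Cauchy–Schwarz,
$$\frac{\Omega(w)}{\Omega'(w)}=\Big(\sum_i\frac1{w+\zeta_{d,i}}\Big)^{-1}=\inf_q\sum_iq_i^2(w+\zeta_{d,i}),$$
where $q$ ranges over probability vectors. So $\Omega/\Omega'$ is concave on $(w_0,\infty)$, and it tends to infinity. The same argument for $\Omega_{d+2}$ shows that $r=\Omega'/\Omega''$ is positive and concave on $(z_0,\infty)$.

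For $z,w>z_0$, let $D=(\Omega(z)-\Omega(w))/\Omega'(w)$ and $Q=\Omega'(z)/\Omega'(w)$. Then
$$D_{zz}=\frac Q{r(z)}>0,\qquad D_{zw}=-\frac Q{r(w)},\qquad D_{ww}=\frac{r(w)+(1+r'(w))D}{r(w)^2}.$$
The Hessian determinant has the sign of $r(w)+(1+r'(w))D-Q\,r(z)$. Since $(r\Omega')'=(1+r')\Omega'$, this quantity equals
$$\frac1{\Omega'(w)}\int_w^z\big(r'(w)-r'(t)\big)\Omega'(t)\,dt\ \ge0 .$$
Thus $D$ is convex, up to the boundary $z=z_0$ by continuity. It is non-decreasing in $z$, so $D(\max(z,z_0),w)$ is also convex. Subtracting the concave function $(c-1)\Omega(w)/\Omega'(w)$ gives $\chi$.

Finally, $\Omega'/\Omega\to0$ implies $\omega(z)/\Omega(w)\to1$ uniformly for bounded $z-w$. The limit follows because $c>1$ and $\Omega/\Omega'\to\infty$. $\square$

**The potential** Fix $R>0$ and put $c=\Omega(R^2)>1$. For $\tau>0$ and $\lambda\in\mathbb R$, write $K=R^2/\tau^2$ and define
$$\gamma(\tau,\lambda)=\frac{R^{d-2}e^{-(R^2+\lambda)/(2\tau)}}{(2\tau)^{d/2}\Gamma(d/2)},\qquad h(\tau,\lambda)=\gamma(\tau,\lambda)\,\omega(K\lambda),\qquad H(\tau,\lambda)=\int_\lambda^\infty h(\tau,\lambda')\,d\lambda' .$$
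For $\lambda\ge0$, let $F(\tau,\lambda)=\Pr(\|\sqrt\lambda e_1+\sqrt\tau Z\|\le R)$, with $Z$ standard normal in $\mathbb R^d$. The potential is built from
$$\psi(\tau,s,y)=c\,H(\tau,s)-e^{y+\tau/2}H(\tau,\,s+\tau^2+2\tau y).\tag{6}$$

**Lemma 3.** *The function $\psi$ is $C^2$ on $(0,\infty)\times\mathbb R^2$, and the following hold.*

*(a) For $Ks>w_0$, we have $\psi_s=A\,X$, where $A=\gamma(\tau,s)\Omega'(Ks)>0$ and*
$$X(s,y)=\chi\big(K(s+\tau^2+2\tau y),\,Ks\big).$$
*For fixed $\tau$, the function $X$ is $C^1$ and jointly convex in $(s,y)$.*

*(b) For $s\ge0$ and all $y$,*
$$-\psi_\tau+\tfrac12\psi_{yy}+2y\psi_{sy}+2s\psi_{ss}+(d-2)\psi_s\le0 .$$

*(c) $\psi_{yy}\ge\psi_y$. Equivalently, $\psi$ is convex in $e^y$.*

*(d) For $\lambda\ge0$, we have $H=F+2\tau h$.*

*Proof.* Substituting $z=K\lambda'$ writes $H$ as an integral, from $K\lambda$ to infinity, of $\omega(z)$ against a smooth kernel which decays exponentially in $z$. The function $\omega$ is $C^1$ and $O(e^{\sqrt{|z|}})$. Hence $H$ and $\psi$ are $C^2$.

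For (a)–(c), write $\lambda=s+\tau^2+2\tau y$.

(a) We have $\psi_s=e^{y+\tau/2}h(\tau,\lambda)-c\,h(\tau,s)$ and $e^{y+\tau/2}\gamma(\tau,\lambda)=\gamma(\tau,s)$. This gives the formula. Convexity follows from Lemma 2.

(b) Direct differentiation gives, for $z=K\lambda\ne z_0$,
$$h_\tau-2\lambda h_{\lambda\lambda}-d\,h_\lambda=\tfrac12K\gamma\,\big(\omega-4z\omega''-2d\,\omega'\big)(z).$$
By (3), the right side vanishes for $z>z_0$. For $z<z_0$, it equals $\frac12K\gamma\,\Omega(z_0)\le0$. Since $h_\lambda$ is locally Lipschitz, we may integrate from $\lambda$ to infinity. This gives
$$E(\tau,\lambda):=H_\tau-2\lambda H_{\lambda\lambda}-(d-2)H_\lambda\le0,$$
with equality for $\lambda\ge0$.

The operator in (b) sends $cH(\tau,s)$ to $-cE(\tau,s)=0$. It sends $e^{y+\tau/2}H(\tau,\lambda)$ to $e^{y+\tau/2}$ times
$$\begin{aligned}&\big[-\tfrac12H-H_\tau-2(\tau+y)H_\lambda\big]+\big[\tfrac12H+2\tau H_\lambda+2\tau^2H_{\lambda\lambda}\big]\\&\qquad+\big[2yH_\lambda+4\tau yH_{\lambda\lambda}\big]+2sH_{\lambda\lambda}+(d-2)H_\lambda=-E(\tau,\lambda).\end{aligned}$$
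It therefore sends $\psi$ to $e^{y+\tau/2}E(\tau,\lambda)\le0$.

(c) We have
$$h+2\tau h_\lambda=2\tau K\gamma\,\omega'(K\lambda)\ge0,\tag{7}$$
and $\psi_{yy}-\psi_y=2\tau e^{y+\tau/2}(h+2\tau h_\lambda)$.

(d) By the divergence theorem and the identity $\mathbb E[Ue^{rU}]=2r\Omega'(r^2)$,
$$\partial_aF(\tau,a^2)=-2R\,\gamma(\tau,a^2)\,\mathbb E[Ue^{aRU/\tau}]=-4a\tau K\,\gamma(\tau,a^2)\,\Omega'(Ka^2).$$
Together with (7), this gives $(F+2\tau h)_\lambda=-h$. Both $H$ and $F+2\tau h$ vanish as $\lambda\to\infty$. $\square$

A *state* is a bounded measurable function $y:\mathcal X\to\mathbb R$ with $\int y\,d\pi\ge0$. Its potential with remaining budget $\tau$ is
$$\mathcal V(\tau,y)=\sup_{s\ge0}\int\psi(\tau,s,y(x))\,d\pi(x)\quad(\tau>0),\qquad\mathcal V(0,y)=\Big(c-\int e^y\,d\pi\Big)_+ .$$
Letting $s\to\infty$ shows that $\mathcal V\ge0$.

**Lemma 4.** *Let $y$ be a state and $\tau>0$. The function $\bar X(s)=\int X(s,y)\,d\pi$ has a unique zero $s^*$ in $(w_0/K,\infty)$. This zero satisfies $s^*\ge0$ and $\bar X'(s^*)<0$, and it attains the supremum defining $\mathcal V(\tau,y)$.*

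*Proof.* By Lemma 2, $\bar X$ is convex and tends to $-\infty$. Its derivative is therefore strictly negative everywhere. Jensen's inequality and monotonicity in $y$ give $\bar X(0)\ge X(0,0)=0$, where the equality uses $c=\Omega(R^2)$. This proves the claims about the zero. The last claim follows from Lemma 3(a). $\square$

**Lemma 5** (One round). *Let $y$ be a state, $g$ a $d$-spread map into $\mathbb R^n$, and $B$ a standard Brownian motion in $\mathbb R^n$. Put*
$$y_t=y+\langle g,B_t\rangle+\tfrac t2(1-\|g\|^2).$$
*Then $y_t$ is a state, and $\mathbb E\,\mathcal V(\tau-t,y_t)\le\mathcal V(\tau,y)$ for $0\le t\le\tau$.*

*Proof.* The function $y_t$ is a state because $g$ is centred and $\|g\|\le1$. For $0\le t<\tau$ and $\xi\in\mathbb R^n$, let
$$v(t,\xi)=\mathcal V\big(\tau-t,\ y+\langle g,\xi\rangle+\tfrac t2(1-\|g\|^2)\big).$$
By Lemma 4 and the implicit function theorem, the maximiser $s^*$ is a $C^1$ function of $(t,\xi)$. By stationarity, the first derivatives of $v$ are obtained by holding $s=s^*$ fixed. Hence $v$ is $C^2$.

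We claim that $v_t+\frac12\Delta_\xi v\le0$. Fix $(t,\xi)$. In this computation, $\tau$, $y$ and $s$ denote the remaining budget, state and maximiser at that point, and all integrals are against $\pi$. Since $\int X=0$,
$$\int\psi_s=0,\qquad\int\psi_{ss}=A\int X_s<0,\qquad\psi_{sy}=AX_y .$$
Differentiating the stationarity condition gives $\nabla_\xi s^*=-\int g\psi_{sy}\big/\int\psi_{ss}$. Therefore
$$v_t+\tfrac12\Delta_\xi v=\int\Big(-\psi_\tau+\tfrac{1-\|g\|^2}2\psi_y+\tfrac{\|g\|^2}2\psi_{yy}\Big)-\frac{A\,\|\int gX_y\|^2}{2\int X_s}.$$
By Lemma 3(c) and then 3(b), the first integral is at most $-2A\int(yX_y+sX_s)$. Define the vector
$$a=-\frac{\int gX_y}{2\int X_s}.$$
The remaining term, including its sign, equals $2A\int(\langle a,g\rangle X_y+\|a\|^2X_s)$. The tangent inequality for the convex function $X$, together with $\int X(s,y)=0$, now gives
$$\begin{aligned}v_t+\tfrac12\Delta_\xi v&\le2A\int\Big((\|a\|^2-s)X_s+(\langle a,g\rangle-y)X_y\Big)\\&\le2A\int X\big(\|a\|^2,\langle a,g\rangle\big).\end{aligned}\tag{8}$$

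The last integral depends only on the population law of $\langle a,g\rangle$. Write $a=\|a\|e$ with $e$ a unit vector. Then
$$\|a\|^2+\tau^2+2\tau\langle a,g\rangle=(\|a\|-\tau)^2+2\tau\|a\|\,(1+\langle e,g\rangle)\ge0 .$$
So $\omega$, evaluated at $K$ times this quantity, is a power series in $1+\langle e,g\rangle$ with non-negative coefficients. Definition 1 and (5) give
$$\int\omega\big(K(\|a\|^2+\tau^2+2\tau\langle a,g\rangle)\big)\le\Omega(K\tau^2)\,\Omega(K\|a\|^2)=c\,\Omega(K\|a\|^2).$$
Thus the right side of (8) is non-positive, proving the claim.

We return to the original meaning of $\tau$ and $y$. By Itô's formula, $v(t,B_t)$ is a non-negative local supermartingale on $[0,\tau)$, and hence a supermartingale. This proves the lemma for $t<\tau$.

For the endpoint, Lemma 3(d) shows that $H(\epsilon,\lambda)\to1$ as $\epsilon\downarrow0$, uniformly for $\lambda\in[R^2/4,3R^2/4]$. Indeed, $F\to1$ uniformly there, and $h=O(\epsilon^{-d/2}e^{-(R-\sqrt\lambda)^2/(2\epsilon)})$. Choosing $s=R^2/2$ in the supremum, and using $\mathcal V\ge0$, gives
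$$\liminf_{t\uparrow\tau}\mathcal V(\tau-t,y_t)\ge\mathcal V(0,y_\tau).$$
Fatou's lemma completes the proof. $\square$

### 7.2 Proofs

**Theorem 1** (Exact adaptive composition).

*Proof.* By adding a final round with $g=0$, we may assume that $\sum_t\mu_t^2=\kappa$ on every transcript. The likelihood ratio is
$$M=\int\rho\,\exp\Big(\sum_t\mu_t\langle g_t,\theta_t\rangle-\tfrac12\sum_t\mu_t^2\|g_t\|^2\Big)d\pi .$$
Define
$$y^{(0)}=\log(\Omega(\eta^2)\rho),\qquad y^{(t)}=y^{(t-1)}+\mu_t\langle g_t,\theta_t\rangle+\tfrac12\mu_t^2(1-\|g_t\|^2).$$
The assumption $\rho\le_{\rm cx}V_\eta$ implies $|y^{(0)}|\le\eta$ almost everywhere. By concavity of the logarithm, it also implies $\int y^{(0)}d\pi\ge\mathbb E[\eta U]=0$. So every $y^{(t)}$ is a state. With $C=\Omega(\eta^2)e^{\kappa/2}$, we have $\int e^{y^{(N)}}d\pi=CM$.

Under $P_0$, the conditional law of $\mu_t\theta_t$ given the past is that of $B_{\mu_t^2}$. Applying Lemma 5 conditionally in each round, and then Lemma 3(c), gives
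$$\mathbb E_0(c-CM)_+\le\mathcal V(\kappa,y^{(0)})\le\sup_{s\ge0}\mathbb E\,\psi(\kappa,s,\eta U).\tag{9}$$
By (5), $\mathbb EX(\eta^2,\eta U)=0$. Lemma 4, applied on the sphere, shows that the last supremum is attained at $s=\eta^2$.

At this point, the second arguments of $H$ in (6) are $\eta^2$ and $\|\eta e_1+\kappa u\|^2$. Both are non-negative, so we may substitute $H=F+2\kappa h$. The terms containing $h$ sum to $-2\kappa\,\mathbb E\psi_s=0$. The supremum therefore equals
$$c\,F(\kappa,\eta^2)-\mathbb E\big[e^{\eta U+\kappa/2}F(\kappa,\|\eta e_1+\kappa u\|^2)\big].$$
Let $S=\eta e_1+\sqrt\kappa Z$ be independent of $u$. By Gaussian tilting, the last expectation is
$$\mathbb E\big[e^{\langle u,S\rangle}\mathbf 1\{\|S\|\le R\}\big]=\mathbb E\big[\Omega(\|S\|^2)\mathbf 1\{\|S\|\le R\}\big].$$
Since $c=\Omega(R^2)$, equations (1) and (9) give
$$\mathbb E_0(c-CM)_+\le\mathbb E\big(c-\Omega(\|S\|^2)\big)_+=\mathbb E_0(c-CM^*)_+ .$$
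Varying $R$ proves this for every $c>1$. For $c\le1$, the left side vanishes, because $CM\ge\exp(\int y^{(N)}d\pi)\ge1$. Both likelihood ratios have mean one. Hence $M\le_{\rm cx}M^*$, and Lemma 1 applies. The reference strategy is admissible and has $M=M^*$. $\square$

**Theorem 2** (Sign-symmetric mechanisms).

*Proof.* Write $\log(dQ^t_\pm/dQ_0^t)=a_t\pm h_t$, where $a_t$ is even and $h_t$ is odd under the involution. Under $P_0$, generate $\theta_t$ by drawing $\theta_t'\sim Q_0^t$ and applying the involution when an independent uniform sign $\epsilon_t$ is negative. Condition on all the $\theta'_t$, and let $a_t,h_t$ now denote the values at $\theta_t'$.

The likelihood ratios of the adaptive and repeated strategies are
$$e^{\sum_ta_t}\int e^{y}d\pi\quad\text{and}\quad e^{\sum_ta_t}\cosh Y,$$
where $y(x)=\sum_tg_t(x)\epsilon_th_t$ and $Y=\sum_t\epsilon_th_t$. Each sign $g_t(x)$ is determined by $\epsilon_1,\dots,\epsilon_{t-1}$. So $y(x)$ has the law of $Y$ for every fixed $x$, and the two conditional means agree. Moreover, $\int y\,d\pi=0$ on every transcript.

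Let $c=\cosh R>1$ and $\phi(z)=e^z-z\sinh(R)/R-c$. This strictly convex function vanishes at $\pm R$, so it is positive exactly when $|z|>R$. By the symmetry of $Y$,
$$\mathbb E\Big(\int e^yd\pi-c\Big)_+=\mathbb E\Big(\int\phi(y)\,d\pi\Big)_+\le\mathbb E\big[\phi(Y)\mathbf 1\{|Y|>R\}\big]=\mathbb E(\cosh Y-c)_+ .$$
For $c\le1$, the two outer expressions are equal, since both variables are at least one and have the same mean. This proves the conditional convex order. Averaging over the $\theta_t'$ and applying Lemma 1 gives (2). $\square$

**Theorem 3** (Classification).

*Proof.* Sufficiency follows from Theorems 1 and 2. For necessity, let $d\ge2$. The one-round likelihood ratio for a shift direction $x$ is
$$\ell_x(z)=1-p+p\,\frac{f(\|z-\mu x\|^2)}{f(\|z\|^2)}.$$

*Step 1: A functional equation.* Suppose that $x\mapsto\ell_x(z)\ell_x(-z)$ is constant on the sphere for every $z$. Put $a=\|z\|^2+\mu^2$ and $t=2\mu\langle x,z\rangle$. Since $d\ge2$, every $t$ with $|t|\le2\mu\sqrt{a-\mu^2}$ occurs. Comparison with $t=0$ gives
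$$\prod_\pm\Big(1-p+p\frac{f(a\pm t)}{f(a-\mu^2)}\Big)=\Big(1-p+p\frac{f(a)}{f(a-\mu^2)}\Big)^2 .\tag{10}$$
Take $t=\mu^2$ and $a=n\mu^2$ for integers $n\ge2$. With $r_n=f(n\mu^2)/f((n-1)\mu^2)\in(0,1)$, equation (10) becomes
$$r_{n+1}=r_n-(1-p)\frac{(1-r_n)^2}{r_n}.$$
If $p<1$, the sequence decreases by at least $(1-p)(1-r_2)^2$ at each step, contradicting positivity. So $p=1$.

Equation (10) now says that $\log f(a-t)+\log f(a+t)=2\log f(a)$. By continuity, $\log f$ is affine on $(\mu^2,\infty)$. Taking $a=2\mu^2$ and $0\le t\le2\mu^2$ extends this to $[0,\infty)$. The noise is therefore Gaussian.

*Step 2: An adaptive attack.* In every other case, there is a $z^\circ$ for which $x\mapsto\ell_x(z^\circ)\ell_x(-z^\circ)$ is non-constant. This function is also even. Let $\pi$ be uniform on the sphere, use the identity query twice, and put $L(x)=\ell_x(\theta_1)\ell_x(\theta_2)$.

At $(\theta_1,\theta_2)=(z^\circ,-z^\circ)$, choose $x',x''$ with $L(x')>L(x'')$. Let $\iota$ be the reflection which exchanges them, and define
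$$\mathbb H=\{z:\langle z,x'-x''\rangle>0\},\qquad\delta(x)=L(x)-L(\iota x).$$
Both $x'$ and $-x''$ lie in $\mathbb H$, and $\delta(x')>0>\delta(-x'')$. These inequalities persist on an open set $O$ of pairs $(\theta_1,\theta_2)$, which has positive probability.

Let the third query exchange $x$ and $\iota x$ whenever $x\in\mathbb H$ and $\delta(x)<0$, and fix all other points. This map preserves the uniform law. Given the first two outputs, let $\widetilde M(z)$ and $M(z)$ be the final likelihood ratios of the adaptive and repeated strategies at $\theta_3=z$. Since $\ell_x(\iota z)=\ell_{\iota x}(z)$,
$$\begin{aligned}\widetilde M(z)+\widetilde M(\iota z)&=M(z)+M(\iota z),\\M(z)-M(\iota z)&=\int_{\mathbb H}\delta(x)\,\big(\ell_x(z)-\ell_{\iota x}(z)\big)\,d\pi(x),\\\widetilde M(z)-\widetilde M(\iota z)&=\int_{\mathbb H}|\delta(x)|\,\big(\ell_x(z)-\ell_{\iota x}(z)\big)\,d\pi(x).\end{aligned}$$
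For $x,z\in\mathbb H$, we have $\ell_x(z)>\ell_{\iota x}(z)$, because $f$ is strictly decreasing. The adaptive pair thus has the same sum and at least as large a gap. On $O$, the gap is strictly larger.

The null law of $\theta_3$ is invariant under $\iota$, so strict concavity gives $\mathbb E_0\widetilde M^{1/2}<\mathbb E_0M^{1/2}$. Hence $\widetilde M\not\le_{\rm cx}M$. By Lemma 1, the adaptive strategy has a strictly smaller Type-II error at some level. $\square$

**Corollary 1** (Arbitrary side information).

*Proof.* (a) Let $I=\mathbf 1\{V_\eta>e^k\}$ and $q=\mathbb EI$. Markov's inequality and $w>0$ give $0<q\le e^{-k}$. Since $0\le\rho\le1/q$ and $\rho$ has mean one, $\rho\le_{\rm cx}I/q$. The affine map
$$t\mapsto wt+(1-w)\frac{1-qt}{1-q}$$
sends $I/q$ to $\mathbb E[V_\eta\mid I]$. It sends $\rho$ to a density $\rho'\ge w\rho$. Hence $\rho'\le_{\rm cx}V_\eta$. For a fixed strategy and test, the power under $\rho'$ is at least $w$ times the power under $\rho$. Theorem 1 gives the claim.

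(b) Let $\eta^2=2dk'$, where $k'/\sqrt d$ is fixed and positive. Comparing coefficients in (4) gives $\sum_i\zeta_{d,i}^{-1}=1/(2d)$ and $\sum_i\zeta_{d,i}^{-2}=1/(2d^2(d+2))$. Thus
$$\Big|\log\Omega(z)-\frac z{2d}\Big|\le\frac{z^2}{4d^3}\qquad(z\ge0).$$
If $x^*$ has density $V_\eta$, then for each fixed $t$,
$$\mathbb Ee^{t\eta x_1^*}=\frac{\Omega((1+t)^2\eta^2)}{\Omega(\eta^2)}=\exp\big((2t+t^2)k'+O(1)\big).$$
Chernoff's bound gives the following limits in probability:
$$\eta x^*_1/k'\to2,\qquad\log V_\eta(x^*)/k'\to1.\tag{11}$$

Given $b$ and $x^*$, put $\lambda=\|\eta e_1+b\kappa x^*\|^2$. The statistic $\|\eta e_1+W\|^2$ has the law of $\lambda+2\sqrt{\kappa\lambda}\,Z_1+\kappa\|Z\|^2$. It is asymptotically normal with mean $\lambda+\kappa d$ and variance
$$4\kappa\lambda+2\kappa^2d=2d\kappa(\kappa+4k')(1+o(1)).$$
By (11), the difference between the two means is $\kappa(\kappa+4k')(1+o_P(1))$. Hence $j_{d,\kappa,\eta}\to G_{\nu'}$, where $\nu'^2=\kappa(\kappa+4k')/(2d)$.

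If $k'>k$, then (11) gives $w\to1$. By part (a), the limit inferior of the worst-case curve is at least $G_{\nu'}$.

If $k'<k$, take $\rho$ proportional to $\min(V_\eta,e^k/2)$ on the sphere. By (11), its normalising constant tends to one and its total variation distance from $V_\eta$ tends to zero. Thus $\rho\le e^k$ for large $d$, and the repeated query shows that the limit superior is at most $G_{\nu'}$. Letting $k'/k\to1$ proves the claim. $\square$

**Corollary 2** (Non-centred queries and gradient descent).

*Proof.* (a) Each output can be generated as the sum of
$$bm_t+\sqrt\beta\,Z_t'\qquad\text{and}\qquad b\mu_tg_t(x^*)+\sqrt{1-\beta}\,Z''_t,$$
with independent standard noises. We simulate the first summands from a single Gaussian experiment, in the spirit of [5].

At the start, give the adversary the path $Y_r=br+B_r$ for $0\le r\le\nu^2/\beta$, where $B$ is an independent scalar Brownian motion. The next unused increment of length $\|m_t\|^2/\beta$, after rescaling, supplies the component of the first summand along $m_t$. The adversary's own coins supply the other components, and all components if $m_t=0$. The strong Markov property shows that the resulting transcript has the correct law under both hypotheses.

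Given $Y$ and the coins, the second summands form a game covered by Theorem 1, with budget $\kappa/(1-\beta)$. The total likelihood ratio is $\Lambda M_Y$. Here $\Lambda$ is the likelihood ratio of $Y$, whose trade-off function is $G_{\nu/\sqrt\beta}$, and $M_Y\le_{\rm cx}M^*$ conditionally. Hence $\Lambda M_Y\le_{\rm cx}\Lambda M^*$ with independent factors on the right. Lemma 1 and post-processing give the claim.

(b) Let $u(x)$ be the direction of the feature vector. At any model, the clipped gradient is $\Delta\,a(x)u(x)$ for a scalar function with $|a|\le1$. Put $\bar g=\int au\,d\pi$ and $g=(au-\bar g)/2$. Then $\|\bar g\|\le\mathbb E|U|\le d^{-1/2}$ and $\|g\|\le1$.

For a unit vector $v$, let $Y=a\langle v,u\rangle$. With an independent copy $Y'$ and an independent uniform sign $\epsilon$, symmetrisation gives
$$\langle v,g\rangle=\frac{Y-\mathbb EY}2\le_{\rm cx}\frac{Y-Y'}2\overset{d}=\frac{\epsilon Y-\epsilon Y'}2\le_{\rm cx}\epsilon Y\le_{\rm cx}\epsilon|\langle v,u\rangle|\overset d=U .$$
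So $g$ is $d$-spread at every model. Apply part (a) with $m_t=\Delta\bar g/\sigma$, $\mu_t=2\Delta/\sigma$ and $\beta=1/2$. $\square$
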